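# On Recovering the Mutation Law from $k$-tuple Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mutation system, a word grows by repeatedly replacing a uniformly chosen symbol with a random word. The limiting frequencies of its $k$-tuples form an eigenvector of a matrix built from the mutation law. We ask whether the frequencies, in turn, determine the law. One change is always invisible: an insertion that does not depend on the mutated symbol can be moved from one side of that symbol to the other. We show that, among laws whose replacement words have a fixed length $\tau\ge2$, generically nothing else is lost. Over an alphabet of size $d\ge2$, the $(\tau+2)$-tuple frequencies determine every such law outside a proper algebraic set, up to this change. Shorter tuples fail for every law of full support, unless $d=\tau=2$, where triples generically suffice. For generic laws of known fixed length, we recover the law up to this change from a single word, with error of order $n^{-1/2}$ after $n$ mutations. This does not require the spectral condition of the known central limit theorem. Finally, almost every law with a given length bound and average length $\tau>1$ is determined among laws of arbitrary length, up to the same change and a change of speed.

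## I. Introduction

Data written into the DNA of a living organism is continually edited by mutations. A code for such a medium must be matched to the mutations that occur, yet these are seldom observed one at a time. What is usually available is a sequence that has already mutated many times.

Mutation systems are a simple model of this process. Lou *et al.* [3] studied the limiting $k$-tuple frequencies under duplications and substitutions. Elishco [1] allowed a symbol to be replaced by an arbitrary random word of fixed length, or of fixed average length, and identified the limit as an eigenvector of the *$k$-substitution matrix*. Koram and Elishco [2] then proved a central limit theorem, assuming that the other eigenvalues of this matrix have small enough real part.

These works pass from the law to the frequencies. Our goal is to go in the opposite direction: *do the limiting frequencies determine the mutation law, and how long must the tuples be?*

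The answer is not evident, since repeated mutation erases much detail. For example, Messer *et al.* [5] found that in a related model the decay of correlations depends on only two effective rates. The closest work on the inverse problem is by Farnoud *et al.* [4], who estimate the probabilities of tandem duplications and substitutions by fitting a limiting equation to observed correlations. Identifiability has also been studied for the TKF91 insertion and deletion model [6]. We know of no identifiability theorem for the laws of [1]. For replacement length $\tau$ and alphabet size $d$, these have $d(d^\tau-1)$ free parameters.

There is one unavoidable ambiguity. Inserting a given word after a uniformly chosen symbol has the same effect on a cyclic word as inserting it before a uniformly chosen symbol. We call the corresponding change of the law a *slide*. Our results are the following.

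1. Among irreducible laws of fixed length $\tau$, a generic law is determined up to slides by its $(\tau+2)$-tuple frequencies. The length $\tau+2$ is optimal unless $d=\tau=2$ (Theorem III.1).
2. For such a generic law, one word obtained after $n$ mutations determines the law up to slides with error of order $n^{-1/2}$. No spectral condition is needed (Theorem III.8).
3. Almost every law with a given length bound and average length $\tau>1$ is determined by its limiting frequencies up to slides and speed, even when competing laws may have any length (Theorem IV.1).

Two ingredients are borrowed. The eigenvector equation is linear in the law, a feature exploited in [4] and, for quantum Hamiltonians, in [7]. Also, a rank condition holds generically once it holds at one point, as is standard in identifiability theory [8]. The main work is to find such a point for every $d$ and $\tau$. We look for it near pure duplication, where the word consists of long runs. The interiors of the runs reveal each symbol's rule up to a slide of its own, and the boundaries between runs force these slides to agree.

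Section II sets up notation and studies laws near pure duplication. Section III treats fixed length, including estimation from one word. Section IV treats fixed average length, and Section V concludes. A technical step for the binary alphabet is deferred to the appendix.

## II. Preliminaries

Let $\mathcal A$ be an alphabet of size $d\ge2$. Positions in a word are numbered from $0$, and a *run* is a maximal block of equal symbols. For $|w|\ge k$, the vector $\mathbf{ct}_w\in\mathbb R^{\mathcal A^k}$ counts the $k$-tuples of $w$, read cyclically, and $\mathbf{fr}_w=\mathbf{ct}_w/|w|$.

For $\nu\in\mathbb R^{\mathcal A^k}$ and $|v|\le k$, let $\nu(v)$ be the sum of the entries of $\nu$ over tuples with prefix $v$. We write $\nu^{(1)}=(\nu(a))_{a\in\mathcal A}$. The standard basis vectors are $\mathbf e_u$, and $\mathbf 1$ is the all-ones row vector.

Let $\mathcal C_k$ be the span of the vectors $\mathbf{ct}_w$. It is the cycle space of the de Bruijn graph, so $\dim\mathcal C_k=d^k-d^{k-1}+1$.

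We identify a finitely supported real function $G$ on words with the formal sum $\sum_gG(g)g$. Its *mass* is $\sum_gG(g)$, and $aG$ and $Ga$ are defined by concatenation.

**Definition II.1** ([1]). A **mutation law** is a family $P=(P_a)_{a\in\mathcal A}$ of finitely supported probability measures on non-empty words. A mutation step chooses a uniform position $i$ of $w$ and replaces $w_i$ by a word $\eta$ drawn from $P_{w_i}$. We denote the result by $w[i\to\eta]$, and the word after $n$ steps by $S(n)$.

The law is a **$\tau$-mutation law** if all replacement words have length $\tau$. It is an **average $\tau$-mutation law** if their mean length is $\tau$ under every $P_a$. Its **substitution matrix** $\mathbf M$ has as its $(b,a)$ entry the mean number of symbols $b$ under $P_a$. We call $P$ **irreducible** if $\mathbf M$ is.

Throughout, $\tau>1$, $\lambda=\tau-1$, and $|S(0)|\ge k$. A property holds for a **generic** law in a polytope of laws if it holds outside the zero set of a polynomial that does not vanish identically on the polytope.

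A **direction** is a family $E=(E_a)$ of formal sums of non-empty words, each of mass zero. Examples are the difference of two laws and the **generator** $Q_a=P_a-a$ of a law. Every direction defines a linear map $\mathbf L_E$ on $\mathcal C_k$ by
$$\mathbf L_E\,\mathbf{ct}_w=\sum_i\sum_\eta E_{w_i}(\eta)\,\mathbf{ct}_{w[i\to\eta]}.\tag{1}$$
For $E=Q$ this is [1, Lemma III.9], with $\mathbf L_Q=\mathbf M^{(k)}-k\mathbf I$, where $\mathbf M^{(k)}$ is the $k$-substitution matrix. The general case follows because generators span all directions. We write $\mathbf A_P=\mathbf L_Q$.

**Definition II.2.** An **insertion direction** has the form $E_a=aG_a-G_aa$. It is a **slide** if the sums $G_a$ can be chosen equal. Two laws are **equivalent** if their difference is a slide.

In algebraic language, slides are the inner derivations of the free algebra on $\mathcal A$. For an insertion direction, put $H_{ab}=G_a-G_b$. An insertion after position $i$ is also an insertion before position $i+1$, so (1) becomes
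$$\mathbf L_E\,\mathbf{ct}_w=\sum_i\sum_gH_{w_iw_{i+1}}(g)\,\mathbf{ct}_{w[i\to w_ig]}.\tag{2}$$
Only boundaries between runs contribute. In particular, $\mathbf L_E\mathbf e_{a^k}=0$.

**Lemma II.3.**

1. If $E$ is a slide, then $\mathbf L_E=0$ for every $k$. Equivalent laws with the same starting word give the same distribution of $S(n)$ up to rotation.
2. An insertion direction is a slide if, for all $a\ne b$, the sum $H_{ab}$ is supported on powers of $a$ and powers of $b$.

*Proof:* For a slide, all $H_{ab}$ vanish. The cancellation in (2) works for every rotation-invariant function in place of $\mathbf{ct}$, which proves the first part. For the second, put $G(g)=G_a(g)$, where $a$ is any symbol of which $g$ is not a power. This is well defined by assumption. Since $G-G_a$ is supported on powers of $a$, we have $E_a=aG-Ga$. ∎

We next record the facts about the limit that we need. The first lemma is analogous to a known fact for deterministic substitutions [10]. The second is a martingale estimate of the kind used for urns [9].

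**Lemma II.4.** We have $(\mathbf A_P\nu)^{(1)}=(\mathbf M-\mathbf I)\nu^{(1)}$. On the invariant subspace $\mathcal C_k^0=\{\nu\in\mathcal C_k:\nu^{(1)}=0\}$, all eigenvalues of $\mathbf A_P$ have non-positive real part.

*Proof:* The identity follows from (1). Let every symbol mutate independently at rate one, starting from $w$. By (1), the expected count vector at time $t$ is $e^{t\mathbf A_P}\mathbf{ct}_w$. Tuples lying within the descendants of one symbol of $w$ contribute a linear function of $\mathbf{ct}_w^{(1)}$. There are at most $(k-1)|w|$ other tuples. Hence $e^{t\mathbf A_P}\nu$ stays bounded for $\nu\in\mathcal C_k^0$. ∎

Let $P$ be an irreducible average $\tau$-mutation law, so that $\mathbf 1\mathbf A_P=\lambda\mathbf 1$. By Lemma II.4 and the Perron–Frobenius theorem, $\lambda$ is a simple eigenvalue of $\mathbf A_P$, and the others have smaller real part. Let $\mathbf r_P=\mathbf r_P^{(k)}$ be its eigenvector with $\mathbf 1\mathbf r_P=1$. By Cramer's rule, $\mathbf r_P$ is a rational function of $P$.

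Suppose that $\mathbf M-\mathbf I$ shares no eigenvalue with $\mathbf A_P|_{\mathcal C_k^0}$. Solving a Sylvester equation then gives a unique linear map $\mathbf J_P:\mathbb R^{\mathcal A}\to\mathcal C_k$ with
$$(\mathbf J_Px)^{(1)}=x,\qquad \mathbf A_P\mathbf J_P=\mathbf J_P(\mathbf M-\mathbf I).$$
This map is rational in $P$ and is unchanged by slides. When both are defined, $\mathbf r_P=\mathbf J_P\mathbf r_P^{(1)}$.

**Lemma II.5.** For an irreducible average $\tau$-mutation law, there is $\epsilon>0$ such that
$$\mathbf{fr}_{S(n)}-\mathbf r_P=O_{\rm p}(n^{-\epsilon}).\tag{3}$$
If $\mathbf J_P$ is defined, then also
$$\mathbf{fr}_{S(n)}-\mathbf J_P\,\mathbf{fr}^{(1)}_{S(n)}=O_{\rm p}(n^{-1/2}).\tag{4}$$
Here $O_{\rm p}$ denotes order in probability.

*Proof:* Let $\Pi$ be a projection commuting with $\mathbf A_P$. Suppose the eigenvalues on its range have real part less than $\gamma\lambda$, where $\gamma\ge1/2$. Choose $0<\lambda'<\gamma\lambda$ and an inner product on the range with $\langle\mathbf A_Py,y\rangle\le\lambda'\|y\|^2$.

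Put $Y_n=|S(n)|$ and $y_n=\Pi\,\mathbf{ct}_{S(n)}$. The increments of $y_n$ are bounded and have conditional mean $\mathbf A_Py_n/Y_n$. Thus
$$\mathbb E\|y_{n+1}\|^2\le\mathbb E\|y_n\|^2+2\lambda'\,\mathbb E\big[\|y_n\|^2/Y_n\big]+C.$$
Choose $0<\lambda''<\lambda$ with $\theta=2\lambda'/\lambda''<2\gamma$. The martingale $Y_n-\lambda n$ has bounded increments. By Azuma's inequality, $Y_n\ge\lambda''n$ except with exponentially small probability. Since always $\|y_n\|^2/Y_n=O(n)$, we get
$$\mathbb E\|y_{n+1}\|^2\le(1+\theta/n)\,\mathbb E\|y_n\|^2+C'.$$
Induction gives $\mathbb E\|y_n\|^2=O(n^{2\gamma})$.

For (3), take $\Pi=\mathbf I-\mathbf r_P\mathbf 1$ and a suitable $\gamma<1$. For (4), take $\Pi\nu=\nu-\mathbf J_P\nu^{(1)}$, whose range is $\mathcal C_k^0$, and $\gamma=1/2$. ∎

We now introduce coordinates suited to words with long runs. A word of length at least two is **tight** if its first two symbols differ and its last two symbols differ. Let $\mathcal T_k$ be the set of tight words of length at most $k$. For tight $v$, let $\hat v$ be the two-sided sequence obtained by repeating its first and last symbols forever.

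For a two-sided sequence $\xi$ with finitely many runs, let $\langle\xi\rangle\in\mathbb R^{\mathcal A^k}$ count its non-constant $k$-tuples, with entry zero at the constant tuples. We write $\nu\equiv\nu'$ if two vectors agree on all non-constant tuples.

**Lemma II.6.**

1. For every $u\in\mathcal T_k$ there is a linear functional $c_u(\nu)$, depending only on $(\nu(v))_{v\in\mathcal T_k}$, such that $c_u(\langle\hat v\rangle)=\mathbb 1_{[u=v]}$ for all $v\in\mathcal T_k$. If $|u|=k$, then $c_u(\nu)=\nu(u)$.
2. If $\nu\in\mathcal C_k$ vanishes on $\mathcal T_k$, then $\nu\equiv0$.

*Proof:* An occurrence of a tight word in $\hat v$ must lie within $v$. Hence the matrix $(\langle\hat v\rangle(u))_{u,v\in\mathcal T_k}$, ordered by length, is triangular with unit diagonal. Inverting it proves the first part.

For the second, suppose $v$ is a shortest non-constant word with $\nu(v)\ne0$. If $v=aay$, then $0=\nu(ay)=\sum_b\nu(bay)$. So we can change the first symbol and keep a non-zero value. Doing the same at the right end yields a tight word, a contradiction. ∎

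Fix an integer $h\ge2$ and put $m=h-1$. Let $P^0_a=a^h$ be the pure duplication law, and let $Q^0$ be its generator.

**Lemma II.7.** Let $D$ be a direction such that $P^\delta=P^0+\delta D$ is an irreducible $h$-mutation law for small $\delta>0$. Then $\mathbf J_P$ is defined near $P^0$, with $\mathbf J_{P^0}\mathbf e_a=\mathbf e_{a^k}$, and
$$\mathbf r_{P^\delta}=\mu+\delta\rho+O(\delta^2),\qquad \mu=\sum_a\pi_a\mathbf e_{a^k},$$
where $\pi$ is a positive probability vector. For $v\in\mathcal T_k$,
$$(m+|v|-2)\,\rho(v)=\sum_{a,\eta}\pi_aD_a(\eta)\,\langle a^\infty\eta a^\infty\rangle(v)+\sum(\ell-m)\,\rho(v').\tag{5}$$
The last sum is over the runs of $v$ of length $\ell>m$, and $v'$ is obtained by shortening that run by $m$.

*Proof:* At $P^0$ we have $\mathbf M-\mathbf I=m\mathbf I$ and $\mathbf A_{P^0}\mathbf e_{a^k}=m\mathbf e_{a^k}$. Lemma II.4 gives the statements about $\mathbf J$. The matrix $\mathbf M-h\mathbf I$ of $P^\delta$ is proportional to $\delta$, so the Perron vector $\pi$ does not depend on $\delta$. Expanding $\mathbf r_{P^\delta}=\mathbf J_{P^\delta}\pi$ in the eigenvector equation gives
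$$(m\mathbf I-\mathbf A_{P^0})\rho=\mathbf L_D\mu.$$
A pure duplication lengthens one run by $m$. It destroys an occurrence of a tight word $v$ exactly when it acts on one of the $|v|-2$ inner symbols. It creates an occurrence exactly when it acts on one of the $\ell-m$ symbols of the shortened run in some $v'$. This gives (5). ∎

We use mainly the direction $D^*_a=\sum_{b\ne a}(b^h-a^h)$, for which $\pi$ is uniform. Denote the corresponding $\rho$ by $\rho^*$, and put
$$\omega_\ell=\frac{h}{d\,\ell(\ell+m)}\quad\text{for }\ell=h,\ h+m,\ h+2m,\dots,$$
with $\omega_\ell=0$ otherwise. This is a clone-size law of Luria–Delbrück type [11].

By (5), the only non-zero values of $\rho^*$ on tight words are $\rho^*(ba^\ell b)=\omega_\ell$ and $\rho^*(ab)=2/(dm)=2\sum_\ell\omega_\ell$. Lemma II.6 therefore gives
$$\rho^*\equiv\sum_{a\ne b}\sum_\ell\omega_\ell\,\langle b^\infty a^\ell b^\infty\rangle,\tag{6}$$
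where the outer sum is over ordered pairs.

We close with an elementary observation.

**Lemma II.8.** Let $a,b\in\mathcal A$, possibly equal. Group the words $g$ of a given length into classes according to the sequence $a^\infty gb^\infty$, up to shift. A formal sum with mass zero on every class has the form $aZ-Zb$.

*Proof:* Each class consists of the words $a^izb^j$ with $z$ and $i+j$ fixed. Consecutive members of a class have the form $ay$ and $yb$. ∎

## III. $\tau$-mutation systems

In this section $\tau\ge2$ is an integer, and we take $h=\tau$, so $m=\lambda=\tau-1$. Let $\mathcal E$ be the space of directions supported on $\mathcal A^\tau$, and let $\mathcal S\subseteq\mathcal E$ be the subspace of slides. Then $\dim\mathcal E=d^{\tau+1}-d$ and $\dim\mathcal S\le d^{\tau-1}$.

**Theorem III.1.** Let $d\ge2$ and $\tau\ge2$.

1. Let $P$ be a generic $\tau$-mutation law. An irreducible $\tau$-mutation law $P'$ satisfies $\mathbf r^{(\tau+2)}_{P'}=\mathbf r^{(\tau+2)}_P$ if and only if it is equivalent to $P$.
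2. Suppose $(d,\tau)\ne(2,2)$. Every $\tau$-mutation law of full support shares its limiting $(\tau+1)$-tuple frequencies with a family of pairwise inequivalent $\tau$-mutation laws of dimension $d^\tau-d^{\tau-1}-d>0$.
3. If $d=\tau=2$, the first part holds with triples, and it fails with pairs.

Given the frequencies $\mathbf r$, one finds the law by solving $\mathbf A_P\mathbf r=\lambda\mathbf r$, which is a linear system in $P$. We give two examples before the proof.

**Example III.2.** Let $d=\tau=2$. Slides move probability between $01$ and $10$, separately in $P_0$ and in $P_1$. An equivalence class is therefore described by
$$p_0=P_0(11),\qquad p_1=P_1(00),\qquad q_a=P_a(01)+P_a(10).$$
Evaluating $\mathbf A_P\mathbf r=\mathbf r$ at the words $1,01,010,101$ by means of (1), and writing $r_v=\mathbf r(v)$, gives
$$\begin{bmatrix}r_0&2r_0&-r_1&-2r_1\\ r_{00}&r_{00}-r_{01}&r_{11}&r_{11}-r_{01}\\ r_{00}-r_{010}&-2r_{010}&r_{01}+r_{011}&2r_{011}\\ r_{01}+r_{001}&2r_{001}&r_{11}-r_{101}&-2r_{101}\end{bmatrix}\begin{bmatrix}q_0\\p_0\\q_1\\p_1\end{bmatrix}=\begin{bmatrix}0\\r_{01}\\2r_{010}\\2r_{101}\end{bmatrix}.$$
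The running example of [1] is $P_0=\frac23\,00+\frac13\,01$ and $P_1=\frac34\,11+\frac14\,00$. In lexicographic order, its limiting triple frequencies are $(291,117,75,78,117,36,78,143)/935$. The system becomes
$$\begin{bmatrix}561&1122&-374&-748\\408&255&221&68\\333&-150&231&156\\270&234&185&-72\end{bmatrix}\begin{bmatrix}q_0\\p_0\\q_1\\p_1\end{bmatrix}=\begin{bmatrix}0\\153\\150\\72\end{bmatrix}.$$
The matrix is invertible, and the solution $(\frac13,0,0,\frac14)$ recovers the law up to slides.

**Example III.3.** Genericity cannot be dropped. Let $\pi$ be a positive probability vector, and let $P$ be irreducible with $\sum_a\pi_aP_a=\pi^{\otimes\tau}$. A mutation step takes an i.i.d. word with marginal $\pi$ to another such word. Averaging (1) shows that $\mathbf r^{(k)}_P=\pi^{\otimes k}$ for every $k$. These laws form a family of dimension $(d-1)(d^\tau-1)$, which exceeds $\dim\mathcal S$.

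The theorem rests on the following claim, which we also use for estimation.

**Claim III.4.** Let $k=\tau+2$, and let $P$ be a generic $\tau$-mutation law. If $E\in\mathcal E$ and $\mathbf L_E\mathbf r_P$ lies in the range of $\mathbf J_P$, then $E$ is a slide.

We need three lemmas, in all of which $k=\tau+2$. For $\rho$ as in Lemma II.7, consider the condition
$$c_u(\mathbf L_E\rho)=0\quad\text{for all }u\in\mathcal T_k\text{ whose first and last symbols differ.}\tag{7}$$
For an insertion direction in $\mathcal E$, we take each $G_a$ to be supported on $\mathcal A^m$. It is then unique up to a multiple of $a^m$, and we normalize it to have mass zero.

**Lemma III.5.** Let $D$ be as in Lemma II.7. Suppose every insertion direction $E\in\mathcal E$ satisfying (7) is a slide. Then the conclusion of Claim III.4 holds for $P^\delta$ when $\delta>0$ is small.

*Proof:* Otherwise, along a sequence $\delta\to0$, there are unit vectors $E_\delta\perp\mathcal S$ and vectors $x_\delta$ with
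$$\mathbf L_{E_\delta}\mathbf r_{P^\delta}=\mathbf J_{P^\delta}x_\delta.\tag{8}$$
Taking symbol marginals shows that $x_\delta$ is bounded. Pass to a limit $(E,x)$. Then $\mathbf L_E\mu=\mathbf J_{P^0}x\equiv0$.

For every $F\in\mathcal E$,
$$\mathbf L_F\mu\equiv\sum_{a,\eta}\pi_aF_a(\eta)\,\langle a^\infty\eta a^\infty\rangle.\tag{9}$$
Each non-constant sequence here is $\hat v$ for a tight word $v=aza$ of length at most $\tau+2$. By Lemma II.6, the vectors $\langle\hat v\rangle$ are linearly independent. Hence $E_a$ has mass zero on every class of Lemma II.8, with $b=a$, except possibly $\{a^\tau\}$. Its total mass is zero, so there is no exception. Thus $E$ is an insertion direction. It follows that $\mathbf L_E\mu=0$ and $x=0$.

Now let $u$ be as in (7). The functional $c_u$ vanishes on all the vectors (9) and on the range of $\mathbf J_{P^0}$. Applying it to (8) gives
$$\delta\,c_u(\mathbf L_{E_\delta}\rho)=O(\delta^2)+O(\delta\|x_\delta\|).$$
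Dividing by $\delta$ shows that $E$ satisfies (7). So $E$ is a slide. This is impossible for a unit vector orthogonal to $\mathcal S$. ∎

**Lemma III.6.** Let $E\in\mathcal E$ be an insertion direction satisfying (7) with $\rho=\rho^*$, and let $a\ne b$. There is a function $\Psi$ on $\mathcal A^m$, supported on $\{a,b\}^m$, such that
$$\Psi(ay)=\Psi(yb),\qquad\Psi(by)=\Psi(ya),\qquad H_{ab}(g)=\Psi(g)\big(\mathbb 1_{[g_0=a]}-\mathbb 1_{[g_{m-1}=b]}\big).\tag{10}$$

*Proof:* By (2) and (6),
$$\mathbf L_E\rho^*\equiv\sum_{a\ne b}\sum_{\ell,g}\omega_\ell H_{ab}(g)\Big(\langle b^\infty a^\ell gb^\infty\rangle-\langle b^\infty ga^\ell b^\infty\rangle\Big).$$
Only $\ell\ge\tau$ contributes. So the counts of words of $\mathcal T_k$ in $b^\infty a^\ell gb^\infty$ and in $a^\infty gb^\infty$ can differ only at words of length two and words of the form $xa^\tau y$. The same holds for $b^\infty ga^\ell b^\infty$ and $b^\infty ga^\infty$.

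These exceptional words are closed under taking tight subwords. Therefore each of the two differences agrees on $\mathcal T_k$ with a combination of vectors $\langle\hat v\rangle$ with $v$ exceptional. It is thus annihilated by $c_u$ whenever $3\le|u|\le\tau+1$.

Take such a word $u=azb$ with $a\ne b$. The ordered pairs $(a,b)$ and $(b,a)$ contribute equally, and (7) becomes
$$2\Big(\sum_\ell\omega_\ell\Big)\sum_{i+j=m-|z|}H_{ab}(a^izb^j)=0.$$
So $H_{ab}$ has mass zero on every class of Lemma II.8 other than $\{a^ib^j\}$. Its total mass is zero, so this class is no exception. Applying Lemma II.8 to $H_{ab}$ and to $H_{ba}=-H_{ab}$, we can write
$$H_{ab}=aZ-Zb=bZ'-Z'a.$$
Put $\Psi=aZ-bZ'=Zb-Z'a$. Then $\Psi(ay)=Z(y)=\Psi(yb)$ and $\Psi(by)=-Z'(y)=\Psi(ya)$, and (10) follows.

Finally, $\Psi$ vanishes on words that begin with a symbol outside $\{a,b\}$. By (10), we can move the first such symbol of any word to the front without changing $\Psi$. Hence $\Psi$ is supported on $\{a,b\}^m$. ∎

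A third symbol will remove the freedom left in (10). For the binary alphabet we must perturb $D^*$ instead.

**Lemma III.7.** If $d=2$, there is a direction $D$ satisfying the hypothesis of Lemma III.5.

The proof appears in the appendix.

*Proof of Claim III.4:* Suppose $d\ge3$. We show that $D^*$ satisfies the hypothesis of Lemma III.5. Let $E$ be as in Lemma III.6, let $a\ne b$, and let $g\notin\{a^m,b^m\}$. If $g$ contains a symbol outside $\{a,b\}$, then $H_{ab}(g)=0$. Otherwise $g$ contains both $a$ and $b$. For a third symbol $c$, we then have $H_{ac}(g)=H_{cb}(g)=0$, so again $H_{ab}(g)=0$. By Lemma II.3, $E$ is a slide.

Together with Lemmas III.5 and III.7, this gives, for every $d\ge2$, one law $P$ for which
$$(E,x)\longmapsto\mathbf L_E\mathbf r_P-\mathbf J_Px$$
is injective on $\mathcal S^\perp\times\mathbb R^{\mathcal A}$. Some maximal minor of this map is therefore a non-zero rational function of $P$. Hence the map is injective for generic $P$. ∎

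*Proof of Theorem III.1:* Two irreducible $\tau$-mutation laws have the same limiting $k$-tuple frequencies exactly when $\mathbf L_{P'-P}\mathbf r_P=0$. The first part follows from Claim III.4 and Lemma II.3.

For the second part, take $k=\tau+1$. The map $E\mapsto\mathbf L_E\mathbf r_P$ sends $\mathcal E$ into $\{\nu\in\mathcal C_k:\mathbf 1\nu=0\}$, which has dimension $d^{\tau+1}-d^\tau$. Its kernel has dimension at least $d^\tau-d$. The kernel therefore contains a subspace of dimension $d^\tau-d^{\tau-1}-d$ that meets $\mathcal S$ only in $0$. For small $E$ in this subspace, $P+E$ is a law of full support with the same frequencies as $P$.

For the third part, the determinant in Example III.2 is a non-zero rational function of $P$, so triples generically suffice. For pairs, the same count gives a kernel of dimension at least $4$, whereas $\dim\mathcal S=2$. ∎

### A. Estimation from a single word

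Let $\Delta(P',P)$ be the Euclidean distance from $P'-P$ to $\mathcal S$. Substituting observed frequencies into the linear system estimates the law, but the estimate inherits the error in the frequencies. That error may be much larger than $n^{-1/2}$. Near pure duplication, for instance, all eigenvalues of $\mathbf M$ are close to $\tau$. The spectral condition of [2] then fails, and the symbol counts fluctuate on a scale larger than $\sqrt n$ [9].

By (4), however, the large fluctuations lie in the range of $\mathbf J_P$. Claim III.4 lets us distinguish them from changes in the law.

**Theorem III.8.** Fix $d\ge2$ and $\tau\ge2$. There is an estimator $\hat P_n$, depending only on $n$ and on the $(\tau+2)$-tuple frequencies of $S(n)$, with the following property. For a generic $\tau$-mutation law $P$ and every starting word of length at least $\tau+2$,
$$\Delta(\hat P_n,P)=O_{\rm p}(n^{-1/2}).$$

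*Proof:* Put $\mathbf f=\mathbf{fr}_{S(n)}$ and $\mathbf r=\mathbf r_P$. By Claim III.4, there is $c>0$ such that
$$\|\mathbf L_{P'-P}\mathbf r-\mathbf J_Px\|\ge c\,\Delta(P',P)\qquad\text{for all }P'\text{ and }x.\tag{11}$$
By Lemma II.3, we also have $\|\mathbf L_{P'-P}\|\le C\Delta(P',P)$.

First let $\tilde P$ minimize $\|(\mathbf A_{P'}-\lambda\mathbf I)\mathbf f\|$ over all $\tau$-mutation laws $P'$. Comparing with $P'=P$ gives $\|\mathbf L_{\tilde P-P}\mathbf f\|\le C'\|\mathbf f-\mathbf r\|$. By (3) and (11), $\Delta(\tilde P,P)=O_{\rm p}(n^{-\epsilon})$.

Next let $\hat P$ minimize $\|\mathbf f-\mathbf J_{P'}\mathbf f^{(1)}\|$ over the laws with $\Delta(P',\tilde P)\le1/\log n$. If $\mathbf J$ is undefined somewhere on this set, put $\hat P=\tilde P$. With probability tending to one, the set contains $P$ and lies in a fixed neighborhood on which $\mathbf J$ is Lipschitz with respect to $\Delta$. Also, $\Delta(\hat P,P)\to0$ in probability.

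Put $\mathbf g=\mathbf J_P\mathbf f^{(1)}$ and $\hat{\mathbf g}=\mathbf J_{\hat P}\mathbf f^{(1)}$. Minimality and (4) give $\hat{\mathbf g}-\mathbf g=O_{\rm p}(n^{-1/2})$. By the definition of $\mathbf J$,
$$(\mathbf A_P-\lambda\mathbf I)\mathbf g=\mathbf J_Px,\qquad(\mathbf A_{\hat P}-\lambda\mathbf I)\hat{\mathbf g}=\mathbf J_{\hat P}\hat x,$$
where $x=(\mathbf M_P-\tau\mathbf I)\mathbf f^{(1)}$ and $\hat x=(\mathbf M_{\hat P}-\tau\mathbf I)\mathbf f^{(1)}$. Subtracting, with $E=\hat P-P$, we obtain
$$\mathbf L_E\mathbf r-\mathbf J_P(\hat x-x)=\mathbf L_E(\mathbf r-\hat{\mathbf g})+(\mathbf J_{\hat P}-\mathbf J_P)\hat x-(\mathbf A_P-\lambda\mathbf I)(\hat{\mathbf g}-\mathbf g).$$
Since $\hat{\mathbf g}\to\mathbf r$ and $\hat x\to0$ in probability, the right side has norm at most
$$o_{\rm p}(1)\,\Delta(\hat P,P)+O_{\rm p}(n^{-1/2}).$$
The result follows from (11). ∎

This is the same order of error as one obtains by observing all $n$ mutations directly.

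## IV. Average $\tau$-mutation systems

We now allow replacement words of different lengths, and we no longer assume that a competing law obeys the same length bound. A second ambiguity appears. Mixing a law with the rule $a\to a$ multiplies its generator by a constant, which changes the speed and preserves the limit.

For an integer $h\ge2$ and a real number $1<\tau\le h$, let $\mathcal P_{\tau,h}$ be the polytope of average $\tau$-mutation laws whose replacement words have length at most $h$. For $\tau=h$ these are the laws of Section III.

**Theorem IV.1.**

1. Let $K\ge h$ and $k=6K+3$, and let $P\in\mathcal P_{\tau,h}$ be generic. Let $P'$ be any mutation law whose replacement words have length at most $K$. If $\mathbf r_P^{(k)}$ is an eigenvector of the $k$-substitution matrix of $P'$, then $Q'-cQ$ is a slide for some real $c$.
2. For Lebesgue-almost every $P\in\mathcal P_{\tau,h}$, the following holds. An irreducible average $\tau'$-mutation law $P'$, with any $\tau'>1$ and any lengths, has the same limiting frequencies as $P$ for all $k$ if and only if
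$$\frac{Q'}{\tau'-1}-\frac{Q}{\tau-1}$$
is a slide.

We return to the notation of Lemma II.7, with $m=h-1$. The extra information comes from the weights $\omega_\ell$, whose shifts are linearly independent.

**Lemma IV.2.** Let $K\ge h$, and let $N$ range over $3K$ consecutive integers greater than $K$.

1. Let $\beta_t$, $-m\le t<K$, be real numbers. If $\sum_{t\equiv N-1\ (\mathrm{mod}\ m)}\beta_t/(N-t)=0$ for all these $N$, then $\beta=0$.
2. If $\sum_{s=0}^{K-1}e_s\,\omega_{N-s}=0$ for all these $N$, then $e=0$.

*Proof:* A residue class contains at most $\lceil(K+m)/m\rceil\le\lfloor3K/m\rfloor$ indices $t$, and at least $\lfloor3K/m\rfloor$ values of $N-1$. The first part follows because Cauchy matrices are invertible.

For $\ell\ge2$ with $\ell\equiv1\pmod m$, the weight $\omega_\ell$ is a constant multiple of $1/\ell-1/(\ell+m)$. Extend $e$ by zero. The first part gives $e_t=e_{t+m}$ for all $t$, so $e=0$. ∎

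**Claim IV.3.** Let $K\ge h$ and $k=6K+3$. Let $E$ be a direction supported on words of length at most $K$, and let $\kappa\in\mathbb R$. Suppose that
$$(\mathbf L_E\rho^*)(u)=\kappa\,\rho^*(u)\qquad\text{for all }u\in\mathcal T_k\text{ with }|u|>K+2.\tag{12}$$
Then $E-(\kappa/m)Q^0$ is a slide.

*Proof:* A word $u$ as in (12) cannot occur in $a^\infty\eta a^\infty$ when $|\eta|\le K$. Hence
$$(\mathbf L_E\mathbf e_{a^k})(u)=0.\tag{13}$$
By (1) and (6), we may therefore compute the left side of (12) by counting occurrences of $u$ after one replacement in the sequences $x^\infty y^\ell x^\infty$. Fix $a\ne b$. We use three families of words $u$.

*Step 1: changes inside a run.* Let $z$ be non-empty, with $|z|\le K$, and neither begin nor end with $a$. Take $u=ba^iza^jb$ with $i=K+1$ and $K<j\le4K$.

Both displayed runs of $a$ are finite and longer than $K$, so both contain unreplaced symbols. This is impossible if $x=a$, since then at most one finite run contains an unreplaced $a$. So $y=a$ and $x=b$, and the replacement splits the run $a^\ell$. It must be $a\to a^pza^q$, with $\ell=i+j+1-p-q$, and its position is then determined. Since $\rho^*(u)=0$,
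$$\sum_{p,q}E_a(a^pza^q)\,\omega_{i+j+1-p-q}=0.$$
Lemma IV.2 gives $\sum_{p+q=s}E_a(a^pza^q)=0$ for every $s$. By Lemma II.8,
$$E_a=aG_a-G_aa+R_a,$$
where $G_a$ is supported on words of length less than $K$, and $R_a$ is a sum of powers of $a$ with mass zero.

*Step 2: changes at the end of a run.* Let $z$ be non-empty, with $|z|<K$, and neither begin with $a$ nor end with $b$. Take $u=ba^Nzb$ with $K<N\le4K$.

The direction $R$ contributes nothing, since it leaves only one finite run. By (2), the remaining contributions come from the sequences $x^\infty y^\ell gx^\infty$ and $x^\infty gy^\ell x^\infty$. The long finite run in $u$ forces $y=a$. The change of symbol within $zb$ excludes the second sequence, and then $x=b$. Thus
$$\sum_p\omega_{N-p}\sum_{g:\ a^pzb\text{ is a prefix of }gb^\infty}H_{ab}(g)=0.$$
By Lemma IV.2, every inner sum vanishes.

Suppose the support of $H_{ab}$ contains a word that is a power of neither $a$ nor $b$, and let $g^*$ be a longest one. Exchanging $a$ and $b$ if necessary, we may assume that $g^*$ does not end with $b$. Write $g^*=a^pz$ with $z$ as above. Every $g$ in the corresponding inner sum has $g^*$ as a prefix. By maximality, that sum equals $H_{ab}(g^*)\ne0$, a contradiction. Lemma II.3 now shows that $E-R$ is a slide.

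*Step 3: changes in the length of a run.* We may now replace $E$ by $R$. Write $R_a=\sum_{t=0}^{K-1}\gamma_ta^{t+1}$, and take $u=ba^Nb$ with $K<N\le4K$. Replacements outside the finite run cancel because $R_b$ has mass zero. Equation (12) becomes
$$\sum_t\gamma_t(N-t)\,\omega_{N-t}=\kappa\,\omega_N.$$
With congruences taken modulo $m$, this reads
$$\sum_{t\equiv N-1}\frac{\gamma_t}{N-t+m}=\frac\kappa m\Big(\frac1N-\frac1{N+m}\Big)\mathbb 1_{[N\equiv1]}.$$
By Lemma IV.2, $\gamma_m=\kappa/m$, $\gamma_0=-\kappa/m$, and all other $\gamma_t$ vanish. Hence $R=(\kappa/m)Q^0$. ∎

*Proof of Theorem IV.1:* Consider the linear map
$$(E,\kappa)\longmapsto\mathbf L_E\mathbf r_P-\kappa\,\mathbf r_P\tag{14}$$
on directions supported on words of length at most $K$. Let $\sigma$ be the dimension of the space of slides among these directions. The kernel contains $(Q,\tau-1)$ and all pairs $(E,0)$ with $E$ a slide. These span a space of dimension $\sigma+1$. We must show that generically there is nothing else.

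Take $P^\delta=P^0+\delta D^*$. Evaluate (14) at the words $u$ in (12) and divide by $\delta$. By (13), the resulting system converges to (12) as $\delta\to0$. By Claim IV.3, the limiting system has a kernel of dimension at most $\sigma+1$. The same bound therefore holds for (14) when $\delta>0$ is small.

Multiplying the generator of $P^\delta$ by $(\tau-1)/(h-1)$ gives an irreducible law in $\mathcal P_{\tau,h}$ with the same limiting frequencies. So the bound holds at one point of $\mathcal P_{\tau,h}$. The matrix of (14) is rational in $P$, and hence the bound holds generically. This proves the first part.

For the second part, remove the exceptional sets for all $K$. Their union has measure zero. If $P'$ has the same limiting frequencies as $P$, then $(Q',\tau'-1)$ lies in the kernel of (14) for large $K$, which gives $c=(\tau'-1)/(\tau-1)$. The converse follows from Lemma II.3. ∎

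The same calculation shows, with no genericity assumption, that slides are exactly the changes that the matrices of [1] cannot detect.

**Corollary IV.4.** The $k$-substitution matrices of two mutation laws agree on $\mathcal C_k$ for every $k$ if and only if the laws are equivalent.

*Proof:* One implication is Lemma II.3. For the other, apply Claim IV.3 to the difference of the laws, with $h=2$ and $\kappa=0$. ∎

## V. Conclusion

The limiting frequencies of an irreducible mutation system of fixed average length forget the starting word. For a generic law, they retain the whole law apart from slides and speed. For fixed replacement length $\tau$, the shortest tuples that generically carry this information have length $\tau+2$, except when $d=\tau=2$. In the fixed-length setting, one observed word gives the same order of accuracy as a record of all its mutations.

Two questions remain. The bound $6K+3$ for variable lengths has not been optimized, and we do not know the best value. We have also not described the exceptional laws beyond the family in Example III.3.

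## Appendix

*Proof of Lemma III.7:* Write $H=H_{01}$. We first describe the solutions of (10). The function $\Psi$ is unchanged when the first symbol is complemented and moved to the end. This operation is the complemented cycling register [12].

By (10), $H$ vanishes on words with an even number of runs, and $H=\pm\Psi$ on words with an odd number. For a word with an odd number of runs, moving the entire first run in this way rotates the list of run lengths. Moving all $m$ symbols complements the word. Hence:

> (∗) $H$ is supported on words with an odd number of runs, and on these words $|H|$ depends only on the cyclic order of the run lengths.

By Lemma II.3, it suffices to force $H$ to vanish on words with at least three runs. If $m\le2$ there are no such words, and $D=D^*$ works. Assume $m\ge3$. For $s>0$, define
$$D_1=D_1^*,\qquad D_0=D_0^*+s\,(110^{\tau-2}-0^\tau)+s^2\sum_{i=1}^{m-1}(10^i1^{m-i}-0^\tau),$$
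where an exponent applies to the single symbol before it.

As $s\to0$, $\pi$ tends to the uniform vector and $\rho\to\rho^*$ on $\mathcal T_k$. By (5), the words in $\mathcal T_k$ of length at least four on which $\rho$ is non-zero are of three types.

- **Type A:** $01^\tau0$ and $10^\tau1$.
- **Type B:** $0110$. Here $\rho/s$ has a positive limit.
- **Type C:** the remaining words among $10^i1$, $01^{m-i}0$, $010^i1$, $10^i1^{m-i}0$ and $010^i1^{m-i}0$, for $1\le i<m$. Here $\rho/s^2$ has a positive limit.

Let $u$ be a word of length $k=m+3$ that begins and ends with $01$. Condition (7) includes $(\mathbf L_E\rho)(u)=0$. We compute this quantity from (2).

Occurrences of $u$ that miss the inserted word cancel, because $H$ has mass zero. If an occurrence contains the inserted word and both its neighbors, those neighbors are $u_0,u_{m+1}$ or $u_1,u_{m+2}$. In either case they are equal, so the contribution is zero. The remaining occurrences give
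$$(\mathbf L_E\rho)(u)=\sum_{u=pv}\pm\rho(p^+)\,H(v*)+\sum_{u=vq}\pm\rho({}^+q)\,H(*v),\tag{15}$$
with $1\le|v|\le m$ in both sums. Here $H(v*)$ and $H(*v)$ are the sums of $H$ over words with prefix $v$ and with suffix $v$, respectively. The word $p^+$ is $p$ followed by the complement of its last symbol, and ${}^+q$ is $q$ preceded by the complement of its first symbol.

Both $p^+$ and ${}^+q$ are tight, with length between $4$ and $k$. Neither is of type A. That would require $p=01^\tau$ or $q=0^\tau1$, whereas $u_\tau=0$ and $u_1=1$.

Suppose the hypothesis of Lemma III.5 fails along a sequence $s\to0$. Then there are unit insertion directions $E_s\perp\mathcal S$ satisfying (7). Let $E$ be a limit point, and let $H$ now refer to $E$. For insertion directions, $\mathbf L_E\rho$ depends only on the values of $\rho$ on $\mathcal T_k$, by Lemma II.6. So $E$ satisfies (7) with $\rho^*$, and (∗) holds.

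*Runs of length one.* Let $g\in\{0,1\}^m$ end with $01$, and take $u=011g$. The only term of type B in (15) has $p=011$ and $v=g$. Dividing by $s$ and passing to the limit gives $H(g)=0$. By (∗), $H$ vanishes on every non-constant word that has a run of length one.

*Longer runs.* Suppose the support of $H$ still contains a non-constant word. Choose one with the largest number $j$ of runs, and let $\ell_1,\dots,\ell_j$ be their lengths. Then $j\ge3$ is odd and every $\ell_i\ge2$. Take
$$u=01\,0^{\ell_1}1^{\ell_2}\cdots0^{\ell_j}\,1.$$
No term of type B occurs in (15). Divide by $s^2$ and pass to the limit.

In the second sum, ${}^+q$ ends with $01$, so it is $10^i1$ or $010^i1$. Thus $q$ contains at most one symbol outside the last two runs of $u$. Since $\ell_{j-1}\ge2$, the word $v$ has at least $j+1$ runs. By the choice of $j$, $H(*v)=0$.

In the first sum, $p^+$ begins with $010$. It cannot be $010^i1^{m-i}0$, because $u_{m+1}=0$. Hence $p=010^i$ with $1\le i\le\ell_1$. If $i<\ell_1$, then $v$ has $j+1$ runs, and $H(v*)=0$. If $i=\ell_1$, then $v=1^{\ell_2}\cdots0^{\ell_j}1$. Its only extension to length $m$ with at most $j$ runs is
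$$g=1^{\ell_2}\cdots0^{\ell_j}1^{\ell_1}.$$
The coefficient $\rho(010^{\ell_1}1)/s^2$ has a positive limit, so $H(g)=0$. The run lengths of $g$ are a rotation of $\ell_1,\dots,\ell_j$, so this contradicts (∗).

Thus $H$ is supported on $0^m$ and $1^m$, and $E$ is a slide. This is impossible for a unit vector orthogonal to $\mathcal S$. Hence $D$ satisfies the hypothesis of Lemma III.5 for all small $s>0$. ∎
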